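\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\lst}{\leq_{\mathrm{st}}}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{rem}[lem]{Remark}
\newenvironment{proof}{\noindent{\bf Proof }}{\hfill$\square$\medskip}

\begin{document}

\title{Traffic lights, longer cycles and shorter queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal is alternately red and green for $\ell$ slots, and each slot brings a
car with probability $p<1/2$. The mean stationary queue always increases with
$\ell$. We show that the queue increases stochastically, for all sufficiently
large $\ell$, if and only if $p\geq(2-\sqrt3)/3$. Below this threshold, and
for $\ell$ of order $\ln T$, a longer cycle can reduce the longest queue up to
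time $T$ by a fixed fraction. As $T\to\infty$, the fraction is at most one
quarter, and this bound is approached as $p\to0$.
\end{abstract}

\section{Introduction}

Time is divided into slots, each of which independently brings one car with
probability $p$ and none with probability $q=1-p$. We take $0<p<1/2$ and write
$\rho=p/q$ and $\delta=q-p$. A signal shows red for $\ell$ slots, then green
for $\ell$ slots, and so on. The number $S_t$ of waiting cars starts from
$S_0=0$. It goes up by one in a red slot with an arrival, goes down by one (if
positive) in a green slot without an arrival, and is otherwise unchanged. We
denote by $Z_\ell$, $Q_\ell$ and $L_\ell$ the stationary queue at the end of a
green block, at the end of a red block, and at a uniformly chosen epoch of the
cycle. The longest queue up to time $T$ is
\[
M_T(\ell)=\max\nolimits_{0\leq t\leq T}S_t .
\]

Finch, Latouche, Louchard and Meini~\cite{fllm} treat this model as a
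Quasi-Birth-and-Death process. They show that the stationary probabilities
decay like $\rho^{2k}$ whatever the value of $\ell$, and they approximate the
distribution of $M_T(\ell)$ by Poisson clumping. In their Section~5 they plot
the distribution of $L_\ell$ for $p=0.4$ and $\ell=1,5,10,20$, and observe
that it increases stochastically with $\ell$. Finch and Louchard~\cite{fl} had
compared approximations of $\E M_T(\ell)$ for $\ell\leq3$, and found $\ell=1$
to be best.

One expects a general theorem behind these observations. No time is lost when
the signal changes, so a longer cycle adds no capacity, and it lets more cars
accumulate during red. Our purpose is to find how far such a theorem can go.
We write $X\lst X'$ if $\P[X\geq k]\leq\P[X'\geq k]$ for all $k$.

For every $p$, the means of $Q_\ell$ and $L_\ell$ increase strictly with
$\ell$, and so do the constants in front of $\rho^{2k}$. Nevertheless,
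$Q_\ell\lst Q_{\ell'}$ holds for all $p$ only when $\ell$ divides $\ell'$, as
happens to be the case in the sequence $1,5,10,20$. For fixed $p$ there is a
sharp threshold
\[
p_*=\frac{2-\sqrt3}{3}=0.0893\ldots
\]
If $p\geq p_*$, then $Q_\ell\lst Q_{\ell+1}$ and $L_\ell\lst L_{\ell+1}$ for
every sufficiently large $\ell$. If $p<p_*$, both relations fail for every
sufficiently large $\ell$. We do not determine whether the first statement
extends to all $\ell\geq1$.

The same threshold governs the longest queue. Let $\ell\leq\ell'\leq T$ depend
on $T$ in any manner. With probability tending to 1 as $T\to\infty$,
\[
\frac{M_T(\ell')}{M_T(\ell)}\geq
\begin{cases}1-o(1)&\text{if }p\geq p_*,\\ 3/4-o(1)&\text{if }p<p_*.\end{cases}
\]
For each $p<p_*$ we construct $\ell<\ell'$, of order $\ln T$, for which the
ratio has a limit less than 1. That limit can be brought down to $3/4$ as
$p\to0$.

The value of $p_*$ has a simple origin. A queue of $\ell+2$ cars needs at
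least two red blocks. In light traffic it is most likely formed over $3\ell$
slots, two thirds of which bring a car. Replacing $\ell$ by $\ell+1$ adds
three slots and requires one more car, which multiplies the probability by
about $27pq^2/2$. Now
\begin{equation}\label{e:cubic}
27pq^2-2=(3p-2)(9p^2-12p+1)
\end{equation}
has the sign of $p-p_*$ on $(0,1/2)$. Most of the work is to show that no
other level, however high, gives a larger threshold.

For a given cycle, the stationary distribution is classical
(Darroch~\cite{darroch}, van Leeuwaarden~\cite{vl}). Boon {\it et al.} give
contour integrals for it in~\cite{boon1}, and heavy-traffic limits for long
cycles in~\cite{boon2}. The comparison of different cycles is an analogue, for
periodic service, of the second conjecture of Ross~\cite{ross}, by which
slower modulation of the arrival rate should increase the mean delay; see
Leskel\"a~\cite{leskela} for an account. Shmalo~\cite{shmalo} has disproved
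that conjecture with cyclic Markov environments in light traffic. Here the
comparison of means is true, and it is the stochastic comparison which breaks
down. Talpur and Sarhangian~\cite{ts} report another non-monotone dependence
on a period, in a scheduling problem with periodic review. We know of no
earlier threshold of the present kind for a traffic light.

We deal with means, tail constants and divisibility in the next section.
Section~\ref{s:cost} contains the inequality which singles out $p_*$. We apply
it to the stationary queue in Section~\ref{s:order}, and we turn to
$M_T(\ell)$ in Section~\ref{s:max}. One elementary calculation is left to the
appendix. Constants in $O(\cdot)$ may depend on $p$, and $\gamma$ denotes a
positive constant which may change from line to line.

\section{Stationary distribution}\label{s:stat}

Let $A(t)$ be the number of arrivals in the first $t$ slots. A full cycle
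takes a queue $z$ to $(z+A(2\ell)-\ell)^+$. Reversing time as in
Loynes~\cite{loynes}, we have in distribution
\begin{equation}\label{e:loynes}
Z_\ell=\max_{n\geq0}\{A(2n\ell)-n\ell\},\qquad
Q_\ell=\max_{n\geq0}\{A((2n+1)\ell)-n\ell\}.
\end{equation}
Also $Q_\ell=Z_\ell+A(\ell)$ with independent terms. The queue at the start of
a uniformly chosen red slot is likewise $Y_\ell=Z_\ell+A(U_\ell)$, where
$U_\ell$ is independent and uniform on $\{0,\ldots,\ell-1\}$. We define
\[
d_\ell(k)=\P[Q_\ell\geq k]-\P[Z_\ell\geq k].
\]

\begin{lem}\label{t:cross}
For $k\geq1$, we have $p\ell\,\P[Y_\ell=k-1]=d_\ell(k)$ and
\begin{equation}\label{e:L}
2\P[L_\ell\geq k]=\P[Y_\ell\geq k]+\rho\,\P[Y_\ell\geq k-1]
=\sum_{i>k}\frac{d_\ell(i)}{p\ell}+\rho\sum_{i\geq k}\frac{d_\ell(i)}{p\ell}.
\end{equation}
\end{lem}
\begin{proof}
Both sides of the first identity give the expected number of steps from $k-1$
to $k$ in a stationary cycle. This equals the expected number of steps from
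$k$ to $k-1$, which is $q\ell\,\P[Y'=k]$ if $Y'$ is the queue at the start of
a uniformly chosen green slot. Thus $\P[Y'=k]=\rho\,\P[Y_\ell=k-1]$. The law
of $L_\ell$ is the average of the laws of $Y_\ell$ and $Y'$.
\end{proof}

Put $\xi(z)=(q+pz)^2/z$ and $\omega=e^{2\pi\mathbf{i}/\ell}$. By
\cite[Lemma~3.4]{fllm}, the two roots of $\xi(z)=\omega^{j-1}$, for
$1\leq j\leq\ell$, satisfy $|\sigma_j|\leq1<|\mu_j|$, with $\sigma_1=1$ and
$\mu_1=\rho^{-2}$. Their product is $\rho^{-2}$, and $|\sigma_j|=1$ forces
$\sigma_j=1$. Hence the real polynomial
\[
F(z)=\prod_{2\leq j\leq\ell}(1-z/\mu_j)
\]
has no zero in $|z|\leq\rho^{-2}$. The recursion for $Z_\ell$ shows that
$(z^\ell-(q+pz)^{2\ell})\E z^{Z_\ell}$ is a polynomial of degree at most
$\ell$. It vanishes at the $\ell$ distinct points $\sigma_j$, and we obtain
the known expressions
\begin{equation}\label{e:pgf}
\E z^{Z_\ell}=\frac{1-\rho^2}{1-\rho^2z}\,\frac{F(1)}{F(z)},\qquad
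c(\ell,p):=\lim_{k\to\infty}\frac{\P[Z_\ell=k]}{\rho^{2k}}
=\frac{(1-\rho^2)F(1)}{F(\rho^{-2})}.
\end{equation}
The second is the constant computed in \cite[Section~3]{fllm}. To compare
different values of $\ell$ we replace the roots by an integral, a device of
Wiener--Hopf theory which is also used in~\cite{boon1}.

\begin{thm}\label{t:mean}
For every $p<1/2$, the means $\E Q_\ell$ and $\E L_\ell$, and the limits of
$\rho^{-2k}\P[Q_\ell=k]$ and $\rho^{-2k}\P[L_\ell=k]$ as $k\to\infty$, are
strictly increasing in $\ell\geq1$.
\end{thm}
\begin{proof}
We multiply the factors $\xi(z)-\omega^{j-1}$ for $j\geq2$ and normalise at
$z=1$, to find that
\[
\frac1\ell\sum_{0\leq i<\ell}\xi(z)^i=\frac{F(z)F(\rho^{-2}/z)}{F(1)F(\rho^{-2})}.
\]
On the circle $z=e^{\mathbf{i}\theta}/\rho$, $|\theta|<\pi$, we have
$\rho^{-2}/z=\bar z$ and
\[
\xi(z)=\rho|q+pz|^2=4pq\cos^2(\theta/2)=:e^{-2y},
\]
where $y>0$ increases strictly with $|\theta|$. Therefore
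\[
h_\ell(z)=\ln\frac{|F(z)|^2}{F(1)F(\rho^{-2})}-\frac{\ell-1}{2}\ln(\rho|q+pz|^2),
\qquad |z|<1/\rho,
\]
is the Poisson integral of $\ln(\sinh(\ell y)/(\ell\sinh y))$; its only
singularity on the circle is logarithmic. Since $u\coth u$ increases for
$u>0$, the boundary values of $h_{\ell+1}-h_\ell$ are positive and strictly
increasing in $|\theta|$. Positivity gives $h_{\ell+1}(1)>h_\ell(1)$.

At relative radius $r$, the radial derivative of the Poisson kernel has
integral zero and has the sign of $(1+r^2)\cos\theta-2r$. Its integral against
a strictly increasing function of $|\theta|$ is thus negative, and
$h_{\ell+1}'(1)<h_\ell'(1)$ for the derivatives along the real axis. By
(\ref{e:pgf}),
\[
h_\ell(1)=\ln\frac{c(\ell,p)\rho^{-(\ell-1)/2}}{1-\rho^2},\qquad
h_\ell'(1)=-2(\E Y_\ell-\E Y_1),
\]
so that $c(\ell,p)\rho^{-(\ell-1)/2}$ and $\E Y_\ell$ increase strictly.

The claim on means follows from (\ref{e:L}) and
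$\E Q_\ell=\E Y_\ell+p(\ell+1)/2$. With $\rho=e^{-2u}$, the tail constants of
$Q_\ell$ and $Y_\ell$ are
\[
c(\ell,p)\rho^{-\ell}\qquad\text{and}\qquad
c(\ell,p)\rho^{-(\ell-1)/2}\frac{\sinh(\ell u)}{\ell\sinh u}.
\]
Both increase strictly, and that of $L_\ell$ is $(1+\rho^{-1})/2$ times the
second.
\end{proof}

For two given cycles, then, stochastic order can fail at only finitely many
levels, and the asymptotics of \cite{fllm} as $k\to\infty$ cannot detect the
failure.

\begin{thm}\label{t:div}
If $\ell$ divides $\ell'$, then $Q_\ell\lst Q_{\ell'}$ for every $p<1/2$.
Otherwise, $Q_\ell\lst Q_{\ell'}$ and $L_\ell\lst L_{\ell'}$ are both false
for all sufficiently small $p$.
\end{thm}
\begin{proof}
The number of green slots among the first $t$ is
\begin{equation}\label{e:beta}
\beta_\ell(t)=\tfrac12\bigl(t-\operatorname{dist}(t,2\ell\ZZ)\bigr),
\end{equation}
and (\ref{e:loynes}) may be written as $Q_\ell=\max_t\{A(t)-\beta_\ell(t)\}$.
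If $\ell$ divides $\ell'$, then $\beta_{\ell'}\leq\beta_\ell$, which proves
the first claim.

Otherwise, take $k=\ell'+1$ and $n=\lfloor\ell'/\ell\rfloor$. We have
$k+n\ell\leq(2n+1)\ell$ and $k+n\ell\leq2\ell'$, and so
$\P[Q_\ell\geq k]\geq p^{2\ell'}$. On the other hand,
\[
\P[Q_{\ell'}\geq k]\leq\sum_{i\geq1}\binom{(2i+1)\ell'}{k+i\ell'}p^{k+i\ell'}
=o(p^{2\ell'})\qquad\text{as }p\to0.
\]
Finally, $\P[L_\ell\geq k]/\P[Q_\ell\geq k]$ lies between $1/(2\ell)$ and 1,
and similarly for $\ell'$.
\end{proof}

For instance, these bounds give $\P[Q_3\geq4]<0.92\,\P[Q_2\geq4]$ whenever
$p\leq1/40$.

\section{Cost of a long queue}\label{s:cost}

Let $D(a\|b)=a\ln(a/b)+(1-a)\ln((1-a)/(1-b))$ and $D(a)=D(a\|p)$. We use the
standard bounds
\begin{equation}\label{e:chernoff}
\frac{e^{-tD(i/t)}}{t+1}\leq\P[A(t)=i]\leq\P[A(t)\geq i]\leq e^{-tD(i/t)},
\qquad pt\leq i\leq t.
\end{equation}
To form a queue of $\kappa\ell$ cars over $2n+1$ blocks, with
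$1/2\leq\kappa\leq n+1$, one needs a density $a_n$ of arrivals and pays a cost
$\ell I_n$ in the exponent, where
\[
a_n=\frac{n+\kappa}{2n+1},\qquad I_n=I_n(\kappa)=(2n+1)D(a_n).
\]
Since $tD(y/t)$ is convex in $(t,y)$, the cost is convex in $n$. We note that
$p_*(1-p_*)=(\sqrt3-1)/9=0.08133\ldots$ As $I_1(1)-I_0(1)=\ln(4/(27pq))$,
convexity gives
\begin{equation}\label{e:one}
I_0(1)<I_1(1)<I_2(1)<\cdots\qquad\text{if }p\leq p_*.
\end{equation}

The following inequality is proved in Appendix~\ref{s:app}. The number
$5+3\sqrt3$ is the value of $q/p$ at $p_*$.

\begin{lem}\label{t:elem}
If $1<x\leq X\leq5+3\sqrt3$ and $\Delta=\ln\frac{x(1+X)^2}{X(1+x)^2}$, then
\[
\frac{(x-1)^2}{2x}+\frac{x+3}{2}\Delta<\ln(xX).
\]
\end{lem}

Taking $x=X=q/p$, we obtain in particular
\begin{equation}\label{e:far}
\rho^{-1}e^{-\delta^2/(4pq)}>1\qquad\text{if }p\geq p_*.
\end{equation}
The next lemma says that, above the threshold, a cheapest way of reaching a
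given level becomes cheaper still when the blocks are lengthened.

\begin{lem}\label{t:key}
Let $p\geq p_*$, $n\geq0$ and $1/2\leq\kappa\leq n+1$. Assume either that
$\kappa\geq n$, or that $\kappa<n$ and $I_n\leq I_{n-1}$. Then
\begin{equation}\label{e:key}
a_n^n(1-a_n)^{n+1}<p^nq^{n+1},
\end{equation}
unless $p=p_*$ and $n=\kappa=1$.
\end{lem}
\begin{proof}
Write $a=a_n$ and $m=2n+1$. The claim is clear if $n=0$. It is also clear if
$a\geq q$, for then $a(1-a)\leq pq$ and $1-a<q$. If $n=1$ and $\kappa\geq1$,
then $a\geq2/3$ and $a(1-a)^2\leq2/27\leq pq^2$ by (\ref{e:cubic}), with
equality throughout only in the excluded case. If $n\geq1$ and $\kappa=1/2$,
then $I_n>I_{n-1}$, against the assumption.

We may thus suppose that $1/2<a<q$. Put $x=a/(1-a)$ and $X=q/p$, so that
$\Delta=\ln(a(1-a)/(pq))>0$ in Lemma~\ref{t:elem}. The inequality
(\ref{e:key}) is equivalent to $m\Delta<\ln(xX)$, and it suffices to show that
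\begin{equation}\label{e:suff}
\Bigl(m-\frac{x+3}{2}\Bigr)\Delta\leq\frac{(x-1)^2}{2x}.
\end{equation}

If $\kappa\geq n\geq2$, then $x\geq m-1\geq4$. Hence
$m-(x+3)/2\leq(x-1)/2$ and
\[
\Delta\leq\ln\frac{4}{25pq}<\ln2<\frac34\leq\frac{x-1}{x},
\]
which gives (\ref{e:suff}).

There remains the case $\kappa<n$, $I_n\leq I_{n-1}$. Write
$a_{n-1}=a+v<1$, where $(m-2)v=2a-1$. Expanding the logarithms, we find that
\[
I_{n-1}-I_n=(m-2)D(a+v\|a)-\Delta .
\]
We apply $\ln y\leq(y-y^{-1})/2$, valid for $y\geq1$, to the first term of
$D(a+v\|a)$, and $\ln y\leq2(y-1)/(y+1)$, valid for $y\leq1$, to the second.
This yields
\[
\frac{\Delta}{m-2}\leq D(a+v\|a)\leq\frac{v^2}{2a}+\frac{v^2}{2(1-a)-v}
\leq\frac{v^2}{a(2(1-a)-v)},
\]
and so
\[
\Bigl(m-2-\frac{2a-1}{2(1-a)}\Bigr)\Delta\leq\frac{(2a-1)^2}{2a(1-a)}.
\]
This is (\ref{e:suff}), written in terms of $a$.
\end{proof}

\section{Stochastic order}\label{s:order}

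The walk $W_n=A((2n+1)\ell)-n\ell$ has maximum $Q_\ell$. We define its
expected numbers of visits
\[
g_\ell(k)=\sum_{n\geq0}\P[W_n=k],\qquad G_\ell(k)=\sum_{i\geq k}g_\ell(i).
\]
Since $\P[A(t)=i+1]\leq\rho\,\P[A(t)=i]$ for $i\geq t/2$, we have
\begin{equation}\label{e:geom}
g_\ell(k+1)\leq\rho\,g_\ell(k)\qquad\text{for }k\geq\ell/2.
\end{equation}
For long cycles, a clump of high values of $W_n$ nearly always consists of a
single visit.

\begin{lem}\label{t:single}
Uniformly in $k\geq\ell/2$, both $\P[Q_\ell\geq k]$ and $d_\ell(k)$ are equal
to $(1+O(e^{-\gamma\ell}))G_\ell(k)$.
\end{lem}
\begin{proof}
Clearly $\P[Q_\ell\geq k]\leq G_\ell(k)$. Let $j=\lceil\delta\ell/2\rceil$.
The events
\[
\{k\leq W_n<k+j,\ W_i\leq W_n-j\text{ for all }i>n\},\qquad n\geq0,
\]
are disjoint and imply $Q_\ell\geq k$. Hoeffding's inequality gives
$\P[W_{n+i}-W_n>-j]\leq e^{-i\ell\delta^2/4}$ for $i\geq1$, and with
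(\ref{e:geom}) we obtain
\[
\P[Q_\ell\geq k]\geq(1-\rho^j)\Bigl(1-\sum_{i\geq1}e^{-i\ell\delta^2/4}\Bigr)G_\ell(k).
\]
Moreover $Z_\ell$ has the law of $(Q_\ell+A(\ell)-\ell)^+$, with independent
terms, so that
\[
\P[Z_\ell\geq k]\leq G_\ell(k+j)+G_\ell(k)\P[A(\ell)>\ell-j]
\leq(\rho^j+e^{-\ell/2})G_\ell(k).
\]
\end{proof}

\begin{lem}\label{t:ratio}
If $p\geq p_*$ and $\ell$ is sufficiently large, then
\[
g_{\ell+1}(k)\geq\Bigl(1+\frac{5}{4\ell}\Bigr)g_\ell(k)
\qquad\text{for all }k\geq\ell/2.
\]
\end{lem}
\begin{proof}
Suppose that the inequality fails along a sequence of pairs $(\ell,k)$ with
$\ell\to\infty$. We pass to subsequences freely, and assume that
$k/\ell\to\kappa\in[1/2,\infty]$. Write $b_n=\P[W_n=k]$, and let a prime
indicate that $\ell$ is replaced by $\ell+1$ with $k$ unchanged. If $b_n>0$,
then with $t=(2n+1)\ell$ and $i=n\ell+k$,
\begin{equation}\label{e:ratio}
\frac{b_n'}{b_n}=
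\frac{(t+1)\cdots(t+2n+1)\;p^nq^{n+1}}{(i+1)\cdots(i+n)\;(t-i+1)\cdots(t-i+n+1)}.
\end{equation}

\medskip\noindent{\em Levels of order $\ell$.}
Let $\kappa<\infty$. We may assume that the least $n$ with $b_n>0$ is a
constant $n_0$, so that $n_0\leq\kappa\leq n_0+1$. Let $\mathcal N$ be the
finite set of indices which minimise $I_n(\kappa)$ over $n\geq n_0$. By
(\ref{e:chernoff}), $\ell^{-1}\ln b_n\to-I_n(\kappa)$ for each $n\geq n_0$,
and $b_n\leq e^{-(2n+1)\ell D(1/2)}$ for all $n$. Hence
\begin{equation}\label{e:dom}
g_\ell(k)=(1+O(e^{-\gamma\ell}))\sum_{n\in\mathcal N}b_n .
\end{equation}
Every $n\in\mathcal N$ satisfies the assumption of Lemma~\ref{t:key}, and
(\ref{e:ratio}) tends to $p^nq^{n+1}/(a_n^n(1-a_n)^{n+1})$, possibly infinite.
These limits exceed 1, and we have a contradiction, unless $p=p_*$, $\kappa=1$
and $1\in\mathcal N$.

In that case (\ref{e:one}) shows that $n_0=1$ and $\mathcal N=\{1\}$. If
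$k=\ell+1$, then $g_{\ell+1}(k)\geq p^{\ell+1}$, which is exponentially larger
than $g_\ell(k)$ because $I_0(1)<I_1(1)$. If $\ell+2\leq k\leq2\ell$, then
\[
\frac{b_1'}{b_1}=\frac{2}{27}\,
\frac{(3\ell+1)(3\ell+2)(3\ell+3)}{(\ell+k+1)(2\ell-k+1)(2\ell-k+2)}
\]
is least at $k=\ell+2$, where it equals $1+3/(2\ell)+O(\ell^{-2})$. With
(\ref{e:dom}), this is again a contradiction.

\medskip\noindent{\em Estimates for higher levels.}
Let $\kappa=\infty$. By (\ref{e:far}), it is enough to prove that
\begin{equation}\label{e:goal}
\liminf g_{\ell+1}(k)/g_\ell(k)\geq\rho^{-1}e^{-\delta^2/(4pq)}.
\end{equation}
We now write $a_n$ for $i/t$, and define
\[
\nu=\frac{k}{\delta\ell}-\frac1{2\delta}-\frac12,\qquad
s^2=\frac{2pqk}{\delta^3\ell^2},\qquad\text{so that}\quad
a_n=q+\frac{\delta(\nu-n)}{2n+1}.
\]
Here $\nu\to\infty$ and $s=o(\nu)$. For real $n\geq0$, let
$J(n)=tD(a_n\|q)$, with $J(n)=\infty$ if $a_n>1$. This function is convex and
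vanishes at $\nu$. Exchanging $p$ and $q$, we have
\[
w_n:=\delta\ell\rho^{\ell-2k}b_n=\delta\ell\binom ti q^ip^{t-i}.
\]
Taylor's and Stirling's formulas give, uniformly on any range $n-\nu=o(\nu)$,
\begin{equation}\label{e:local}
J(n)=(1+o(1))\frac{(n-\nu)^2}{2s^2},\qquad
w_n=(1+o(1))\frac{e^{-J(n)}}{s\sqrt{2\pi}}.
\end{equation}
For each $\eta\in(0,1)$ we also have
\begin{equation}\label{e:global}
w_n\leq C_\eta\,s^{-1}e^{-(1-\eta)J(n)}\qquad\text{for all }n.
\end{equation}
Indeed, the binomial probability is $O(t^{-1/2}e^{-J(n)})$ if
$|a_n-q|\leq p/2$. Otherwise it is at most $e^{-J(n)}$, and
$J(n)\geq\gamma t$ gives $e^{-\eta J(n)}\leq C_\eta t^{-1/2}$. As $t\geq k$
whenever $w_n>0$, (\ref{e:global}) follows. The same estimates hold for
$\ell+1$, with the same $s$ and with $\nu'$ in place of $\nu$.

\medskip\noindent{\em Levels between $\ell$ and $\ell^2$.}
Suppose that $s\to0$. Fix $\eta\in(0,1/4)$ and put $r=1/2+\eta$. By convexity
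and (\ref{e:local}), $J(n)\geq(1-o(1))r|n-\nu|/(2s^2)$ for $|n-\nu|\geq r$.
The sum of $w_n$ over these $n$ is therefore
\[
O\bigl(s^{-1}\exp(-(1-\eta-o(1))r^2/(2s^2))\bigr).
\]
Since $(1-\eta)r^2>1/4$, this is negligible compared with the term of the
integer nearest to $\nu$. For $|n-\nu|<r$ we have $n/\ell=O(s^2)\to0$ and
$a_n(1-a_n)=pq+\delta^2(n-\nu)/(2n+1)+O(n^{-2})$, so that (\ref{e:ratio})
gives
\[
\frac{b_n'}{b_n}\sim\frac{q}{1-a_n}\Bigl(\frac{pq}{a_n(1-a_n)}\Bigr)^n
\sim\rho^{-1}e^{-\delta^2(n-\nu)/(2pq)}\geq\rho^{-1}e^{-r\delta^2/(2pq)}.
\]
Letting $\eta\to0$, we obtain (\ref{e:goal}).

\medskip\noindent{\em Levels of order $\ell^2$ or more.}
Suppose finally that $s$ is bounded away from 0. By convexity,
$J(n)\geq|n-\nu|/(3s)$ eventually holds for all $|n-\nu|\geq s$. By
(\ref{e:global}), the $w_n$ with $|n-\nu|>Ks$ then add up to $O(e^{-K/6})$ for
$K\geq1$. We apply (\ref{e:local}) to the other terms and let $K\to\infty$, to
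find that
\[
\sum_nw_n=\Theta(\nu)+o(1),\qquad\sum_nw_n'=\Theta(\nu')+o(1),
\]
where
\[
\Theta(u)=\sum_{n\in\ZZ}\frac{e^{-(n-u)^2/(2s^2)}}{s\sqrt{2\pi}}.
\]
The derivative of $\ln\Theta$ is $(\bar n(u)-u)/s^2$, where $\bar n(u)$ is the
mean of $n$ with weights proportional to the terms of $\Theta(u)$. This mean
increases with $u$, and by symmetry it equals $u$ whenever $2u$ is an integer.
Hence $|\bar n(u)-u|\leq1/2$, and $\ln\Theta$ is Lipschitz with constant
$1/(2s^2)$. As $\Theta$ has period 1 and average 1, it is bounded away from 0.
Furthermore,
\[
\ln\frac{\Theta(\nu')}{\Theta(\nu)}\geq-\frac{\nu-\nu'}{2s^2}
=-\frac{k}{2s^2\delta\ell(\ell+1)}\longrightarrow-\frac{\delta^2}{4pq}.
\]
Since $g_{\ell+1}(k)/g_\ell(k)\sim\rho^{-1}\sum w_n'/\sum w_n$, this proves
(\ref{e:goal}).
\end{proof}

\begin{thm}\label{t:main}
If $p_*\leq p<1/2$, there exists $\ell_0(p)$ such that
\[
Q_\ell\lst Q_{\ell+1}\quad\text{and}\quad L_\ell\lst L_{\ell+1}
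\qquad\text{for all }\ell\geq\ell_0(p).
\]
If $p<p_*$, both relations fail for all sufficiently large $\ell$; in fact,
\[
\lim_{\ell\to\infty}\frac{\P[Q_{\ell+1}\geq\ell+2]}{\P[Q_\ell\geq\ell+2]}
=\lim_{\ell\to\infty}\frac{\P[L_{\ell+1}\geq\ell+2]}{\P[L_\ell\geq\ell+2]}
=\frac{27pq^2}{2}<1.
\]
\end{thm}
\begin{proof}
Let $p\geq p_*$ and let $\ell$ be large. For all $k\geq(\ell+1)/2$,
Lemmas~\ref{t:single} and~\ref{t:ratio} give
\[
\P[Q_{\ell+1}\geq k]\geq\P[Q_\ell\geq k],\qquad
\frac{d_{\ell+1}(k)}{\ell+1}\geq\frac{d_\ell(k)}{\ell},
\]
and (\ref{e:L}) gives $\P[L_{\ell+1}\geq k]\geq\P[L_\ell\geq k]$.

Now let $1\leq k\leq\ell/2$, and put
$\varepsilon_\ell=\P[A(\ell)=\lfloor\ell/2\rfloor]$. By (\ref{e:loynes}) and
(\ref{e:chernoff}),
\[
\varepsilon_\ell\geq\gamma\ell^{-1}(4pq)^{\ell/2},\qquad
\P[Z_\ell>0]=O((4pq)^\ell).
\]
The binomial law is unimodal, so that
$\P[A(\ell)=k-1]\geq\min(\ell^{-1},\varepsilon_\ell)\P[A(\ell)<k]$.
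For large $\ell$, therefore,
\begin{align*}
\P[Q_{\ell+1}<k]&\leq\P[A(\ell+1)<k]=\P[A(\ell)<k]-p\,\P[A(\ell)=k-1]\\
&\leq\P[Z_\ell=0]\,\P[A(\ell)<k]\leq\P[Q_\ell<k].
\end{align*}
Similarly, since $U_\ell=0$ with probability $1/\ell$,
\begin{align*}
\P[Y_{\ell+1}\geq k]-\P[Y_\ell\geq k]
&\geq\frac{\P[A(\ell)\geq k]-\P[A(U_\ell)\geq k]}{\ell+1}-\P[Z_\ell>0]\\
&\geq\frac{\varepsilon_\ell}{\ell(\ell+1)}-\P[Z_\ell>0]>0.
\end{align*}
With (\ref{e:L}), this proves the first statement.

Let $p<p_*$, and take $k=\ell+2+j$ with $j\geq0$ fixed. The term $n=0$
vanishes in both $g_\ell(k)$ and $g_{\ell+1}(k)$. By (\ref{e:one}) and the
argument for (\ref{e:dom}), both are asymptotic to their term $n=1$. Thus
$g_{\ell+1}(k)/g_\ell(k)\to27pq^2/2$ by (\ref{e:ratio}). By
Lemma~\ref{t:single} and (\ref{e:L}), each of $\P[Q_\ell\geq\ell+2]$ and
$\ell\,\P[L_\ell\geq\ell+2]$ is asymptotic to a sum
$\sum_jc_jg_\ell(\ell+2+j)$ with fixed positive weights $c_j=O(j+1)$. The same
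holds for blocks of length $\ell+1$, with the same weights and levels. The
bound (\ref{e:geom}) allows us to pass to the limit in the ratio of these
sums.
\end{proof}

\begin{rem}\em
The proof gives no value for $\ell_0(p)$. We conjecture that $\ell_0(p)=1$ is
admissible for all $p\geq p_*$; Theorems~\ref{t:mean} and~\ref{t:div} are what
we can prove for every $\ell$.
\end{rem}

\begin{rem}\em
With unequal blocks, the failure occurs at loads arbitrarily close to 1. In
this remark only, let the green blocks have length $j\ell$ and take
$q=4/(j+2)$. The load $p(j+1)/j$ is less than 1 and tends to 1 as
$j\to\infty$. By time reversal, $Q_\ell\geq\ell+2$ means that, for some
$n\geq1$, at most $n\ell-2$ of the first $(nj+n+1)\ell$ slots are empty. The
cost of this event, per unit of $\ell$, is convex in $n$ and tends to
$n(3-\ln4)$ as $j\to\infty$. For large fixed $j$, the term $n=1$ therefore
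dominates, and likewise for $\ell+1$. Comparing the two binomial tails term by
term, we obtain
\[
\lim_{\ell\to\infty}\frac{\P[Q_{\ell+1}\geq\ell+2]}{\P[Q_\ell\geq\ell+2]}
=16\Bigl(\frac{j-2}{j+1}\Bigr)^j,
\]
which tends to $16e^{-3}<1$.
\end{rem}

\section{Longest queue}\label{s:max}

Put $\alpha(0)=0$, $t_0=1/\ln(1/p)$ and
\[
\alpha(t)=\max\{at:\ p\leq a\leq1,\ tD(a)\leq1\},\qquad t>0.
\]
This function is concave because $tD(y/t)$ is convex. It equals $t$ on
$[0,t_0]$, and $pt\leq\alpha(t)\leq pt+\sqrt{t/2}$ because
$D(a)\geq2(a-p)^2$. Its slopes therefore lie in $[p,1]$. For $\lambda>0$, with
$\beta_\lambda$ as in (\ref{e:beta}), we define the continuous function
\[
\Phi(\lambda)=\max_{n\geq0}\{\alpha((2n+1)\lambda)-n\lambda\}
=\max_{t\geq0}\{\alpha(t)-\beta_\lambda(t)\}.
\]
It satisfies
\begin{equation}\label{e:philow}
\Phi(\lambda)\geq\alpha(\lambda),\qquad
\Phi(\lambda)\geq\alpha(t)-t/2\quad\text{for all }t,
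\end{equation}
and in particular $\Phi(\lambda)\geq\max(p\lambda,t_0/2)$. The next lemma is a
version of the law of Erd\H{o}s and R\'enyi~\cite{er}, proved by their method.

\begin{lem}\label{t:lln}
Let $N=\ln T$, let $1\leq\ell\leq T$ depend on $T$ in any manner, and put
$y=N\Phi(\ell/N)$. Then $M_T(\ell)/y\to1$ in probability. Moreover, for each
$\varepsilon>0$,
\begin{equation}\label{e:up}
\P[Q_\ell\geq(1+2\varepsilon)y]=o(1/T),
\end{equation}
and if $\ell/N$ is bounded, there is $\gamma>0$ such that for large $T$
\begin{equation}\label{e:down}
\P[Q_\ell\geq y-\varepsilon N]\geq T^{\gamma-1}.
\end{equation}
\end{lem}
\begin{proof}
For $t=(2n+1)\ell$, put $a=(n\ell+(1+\varepsilon)y)/t$ and
$a^+=a+\varepsilon y/t$. The event $W_n\geq(1+2\varepsilon)y$ is
$A(t)\geq a^+t$, and we need only consider $a^+\leq1$. We have $tD(a)\geq N$
by the definition of $\Phi$, and
$a\geq a_\varepsilon:=\min(p(1+\varepsilon),1/2)$ because $y\geq p\ell$. By
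convexity,
\[
tD(a^+)\geq N+D'(a_\varepsilon)\varepsilon y\geq(1+\gamma)N.
\]
The probability in (\ref{e:up}) is thus at most
$\sum_{t\geq1}\min(T^{-1-\gamma},e^{-tD(a_\varepsilon)})=o(1/T)$. Since
$S_t\lst Q_\ell$ for every $t$, the upper bound on $M_T(\ell)$ follows.

For the lower bound we may assume that $\ell/N$ either tends to infinity or is
bounded. In the first case $y\sim p\ell$, and $M_T(\ell)\geq A(\ell)$
suffices. In the second, let $n$ attain the maximum in $\Phi(\ell/N)$. Then
$t=(2n+1)\ell=O(N)$, and $a=(n\ell+y)/t$ satisfies $tD(a)\leq N$. Choose an
integer $i$ between $at-\varepsilon N$ and $at-\varepsilon N/2$. If
$i\leq pt$, then $\P[A(t)\geq i]\geq1/2$. Otherwise
$D(i/t)\leq(1-\varepsilon N/(2t))D(a)$ by convexity, and we use
(\ref{e:chernoff}). Either way,
\[
\P[A(t)-n\ell\geq y-\varepsilon N]\geq T^{\gamma-1},
\]
which gives (\ref{e:down}). The interval $[0,T]$ contains at least a constant
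times $T/N$ disjoint windows of length $t$ which begin with a cycle. With
probability tending to 1, one of them has at least $n\ell+y-\varepsilon N$
arrivals, of which at most $n\ell$ leave before its end.
\end{proof}

In the theorem below, the two queues may have any joint distribution; for
instance, they may be fed by the same cars.

\begin{thm}\label{t:max}
Let $r=1$ if $p_*\leq p<1/2$ and $r=3/4$ if $p<p_*$. For all $\varepsilon>0$
and all $1\leq\ell\leq\ell'\leq T$ depending on $T$,
\[
\P[M_T(\ell')\geq(r-\varepsilon)M_T(\ell)]\to1\qquad\text{as }T\to\infty.
\]
For each $p<p_*$ there exist $0<\lambda<\lambda'$ such that
\[
\frac{M_T(\lfloor\lambda'\ln T\rfloor)}{M_T(\lfloor\lambda\ln T\rfloor)}\to r(p)<1
\qquad\text{in probability},
\]
and they may be chosen so that $r(p)\to3/4$ as $p\to0$.
\end{thm}
\begin{proof}
By Lemma~\ref{t:lln}, all the claims reduce to statements about
$\Phi(\lambda')/\Phi(\lambda)$ for $\lambda<\lambda'$.

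\medskip\noindent{\em Above the threshold.}
Let $p\geq p_*$, $\ell=\lfloor\lambda N\rfloor$ and
$\ell'=\lfloor\lambda'N\rfloor$. For large $T$, Theorem~\ref{t:main} gives
$Q_\ell\lst Q_{\ell'}$. Comparing (\ref{e:down}) for $\ell$ with (\ref{e:up})
for $\ell'$, we obtain
$\Phi(\lambda)-\varepsilon\leq(1+2\varepsilon)\Phi(\lambda')$. Hence $\Phi$ is
non-decreasing.

\medskip\noindent{\em The bound $3/4$.}
From now on $p<p_*$. Put $k=\Phi(\lambda)$ and suppose that
$\Phi(\lambda')<3k/4$. Let $n$ attain the maximum in $\Phi(\lambda)$, and put
$t=(2n+1)\lambda$ and $a=\alpha(t)/t$. Since
$\Phi(\lambda')\geq\alpha(\lambda)$, we have $n\geq1$, and so
$k\leq t(a-1/3)$. We use $D(a)\geq a\ln z-\ln(q+pz)$ with $z=p^{-3/4}$. As
$p^{1/4}<0.55$, we have $q+p^{1/4}\leq p^{-1/4}$, and
\[
1\geq tD(a)\geq\tfrac34\,t(a-\tfrac13)\ln(1/p)\geq\frac{3k}{4t_0}.
\]
Thus $t_0\geq3k/4$. By (\ref{e:philow}), $\Phi(\lambda')$ is at least
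$\min(\lambda',t_0)$ and at least $k-\lambda/2$. It follows that
\[
k/2<\lambda<\lambda'<3k/4,
\]
and $\kappa=k/\lambda$ lies in $(4/3,2)$. On this interval $I_2-I_1$
decreases, its derivative being $D'(a_2)-D'(a_1)$, and
\[
I_2(2)-I_1(2)=\ln\frac{256}{3125pq}>0
\]
because $pq<0.0814<256/3125$. By convexity in $n$,
$\lambda I_1(\kappa)\leq\lambda I_n(\kappa)=tD(a)\leq1$, which means that
$\alpha(3\lambda)\geq k+\lambda$. We reach the contradiction
\[
\Phi(\lambda')\geq\alpha(3\lambda')-\lambda'\geq k+\lambda-\lambda'>3k/4.
\]

\medskip\noindent{\em Examples.}
Take $\lambda'=1/I_1(1)$. By (\ref{e:one}),
$\alpha((2n+1)\lambda')\leq(n+1)\lambda'$ for $n\geq1$. This also holds for
$n=0$, so that $\Phi(\lambda')\leq\lambda'$. The function
\[
\lambda\mapsto3\lambda D\Bigl(\frac{\lambda+\lambda'}{3\lambda}\Bigr)
\]
equals 1 at $\lambda'$, and its derivative there is $\ln(2/(27pq^2))>0$. For
$\lambda$ slightly less than $\lambda'$, we therefore have
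$\alpha(3\lambda)>\lambda+\lambda'$ and
$\Phi(\lambda)>\lambda'\geq\Phi(\lambda')$.

For small $p$, take instead $\lambda=t_0/3$ and $\lambda'=t_0/2$. The term
$n=1$ gives $\Phi(\lambda)\geq2t_0/3$. From $D(a)\geq a\ln(1/p)-\ln2$ we get
$\alpha(t)\leq t_0(1+t\ln2)$. We use this for $n\geq1$ and, since
$t_0\ln2\leq1/2$, find that $\Phi(\lambda')\leq\frac12t_0(1+3t_0\ln2)$. Hence
\[
\frac34\leq\frac{\Phi(\lambda')}{\Phi(\lambda)}\leq\frac34+\frac{9\ln2}{4\ln(1/p)},
\]
which completes the proof.
\end{proof}

The last example is easy to picture. In very light traffic, the worst event
before time $T$ is essentially an unbroken run of $R=t_0\ln T$ cars. With
$\ell=R/3$ the run can cover two red blocks and leave $2R/3$ cars waiting.
With $\ell=R/2$ it covers exactly one cycle, and the queue reaches at most
$R/2$.

\appendix
\section{Proof of Lemma~\ref{t:elem}}\label{s:app}

Let $X_*=5+3\sqrt3$, for which $\ln X_*=2.3220\ldots$ and
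$(1+X_*)^2/X_*=12.294\ldots$ We must show that
\[
H(x,X)=\ln(xX)-\frac{(x-1)^2}{2x}-\frac{x+3}{2}\Delta
\]
is positive. As $\ln((1+X)^2/X)$ is convex in $\ln X$, the function $H$ is
concave in $\ln X$, and it is enough to consider $X=x$ and $X=X_*$.

The function $H(x,x)=2\ln x+1-\cosh(\ln x)$ is concave in $\ln x$, vanishes at
$x=1$, and exceeds $4.64-4.15$ at $x=X_*$. It is therefore positive on
$(1,X_*]$.

Now put $f(x)=H(x,X_*)$ for $1\leq x\leq X_*$. We have $f(X_*)>0$ and
$f(1)>2.32-2.25>0$, so that only an interior minimum remains to be examined.
Differentiation gives
\[
2f'(x)=\frac4{x+1}-\frac1x+\frac1{x^2}-\Delta,\qquad
2f''(x)=\frac{x^4-3x^3-x^2-3x-2}{x^3(x+1)^2}.
\]
The second derivative is negative on $[1,3]$ and positive for $x\geq4$, and
$2f'(6)>0.43-0.41>0$. An interior minimum thus lies in $(3,6)$. At such a
point we eliminate $\Delta$ by means of $f'(x)=0$, and obtain
\[
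f(x)=\Bigl[\ln(xX_*)-\frac{x+1}{2}-\frac4{x+1}\Bigr]+\frac{x-3}{2x^2}.
\]
The last term is positive. The expression in brackets is concave; it exceeds
$3.42-3$ at $x=3$ and $4.11-4.08$ at $x=6$. Hence $f(x)>0$.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem{boon1} M.~Boon, A.~J.~E.~M. Janssen, J.~S.~H. van Leeuwaarden and
R.~W. Timmerman. Pollaczek contour integrals for the fixed-cycle traffic-light
queue. arXiv:1701.02872.

\bibitem{boon2} M.~Boon, A.~J.~E.~M. Janssen, J.~S.~H. van Leeuwaarden and
R.~W. Timmerman. Optimal capacity allocation for heavy-traffic fixed-cycle
traffic-light queues and intersections. arXiv:2104.04303.

\bibitem{darroch} J.~N. Darroch. On the traffic-light queue.
{\em Ann. Math. Statist.}, 35:380--388, 1964.

\bibitem{er} P.~Erd\H{o}s and A.~R\'enyi. On a new law of large numbers.
{\em J. Analyse Math.}, 23:103--111, 1970.

\bibitem{fllm} S.~Finch, G.~Latouche, G.~Louchard and B.~Meini. Traffic
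lights, clumping and QBDs. {\em Stochastic Models}, 2020,
doi:10.1080/15326349.2020.1815547. Numbering follows arXiv:1911.01134.

\bibitem{fl} S.~Finch and G.~Louchard. Conjectures about traffic light queues.
arXiv:1810.03906.

\bibitem{vl} J.~S.~H. van Leeuwaarden. Delay analysis for the fixed-cycle
traffic-light queue. {\em Transportation Sci.}, 40:189--199, 2006.

\bibitem{leskela} L.~Leskel\"a. Ross's second conjecture and supermodular
stochastic ordering. arXiv:2204.11856.

\bibitem{loynes} R.~M. Loynes. The stability of a queue with non-independent
inter-arrival and service times. {\em Proc. Cambridge Philos. Soc.},
58:497--520, 1962.

\bibitem{ross} S.~M. Ross. Average delay in queues with non-stationary Poisson
arrivals. {\em J. Appl. Probab.}, 15:602--609, 1978.

\bibitem{shmalo} Y.~Shmalo. Finite-state counterexamples to Ross's second
queueing conjecture. arXiv:2609.25084.

\bibitem{ts} M.~M. Talpur and V.~Sarhangian. Review-period sensitivity in
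multiclass queue scheduling. arXiv:2608.29398.

\end{thebibliography}

\end{document}
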